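\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal designs for estimating individual coefficients in multivariate polynomial regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal designs for the individual coefficients of a polynomial in one variable were found by \cite{studden}. We treat this problem for polynomials of total degree $n$ on the cube $[-1,1]^d$, where it is equivalent to the multivariate form of V.~A.~Markov's coefficient problem. For the interactions $x_1\cdots x_m$ we find an optimal design exactly, in every degree and dimension, by a reduction to a univariate model with no intercept. For an arbitrary monomial of degree $m$ we determine the sharp asymptotics of the optimal variance as $\min(m,n-m)\to\infty$. The formula has one factor for each variable, given by an extremal problem for matrices with numerical range in an ellipse. For almost all coefficients we construct asymptotically optimal designs, show that all such designs concentrate on the diagonals of the cube, and prove that the efficiency of product designs tends to zero.
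\end{abstract}

\section{Introduction}\label{sec1}

Consider the polynomial regression model of total degree $n$ in $d$ variables,
\begin{equation}\label{model}
Y_i=\sum_{|\alpha|\le n}\theta_\alpha\, x_{(i)}^{\alpha}+\varepsilon_i ,\qquad i=1,2,\ldots,
\end{equation}
where $x^\alpha=x_1^{\alpha_1}\cdots x_d^{\alpha_d}$ and $|\alpha|=\alpha_1+\dots+\alpha_d$. The errors are uncorrelated and centered with a common variance, and the points $x_{(i)}$ can be chosen in $[-1,1]^d$. We ask how precisely a single coefficient $\theta_\alpha$ can be estimated, and where the observations should be taken for this purpose.

For $d=1$ the answer is due to \cite{studden}, whose argument requires a Chebyshev system. \cite{dms} solved the problem for the univariate model with no intercept, where this property fails at one point. For $d\ge2$ there are no nontrivial Chebyshev systems at all. The literature on model \eqref{model} is mainly concerned with low degrees [see \cite{dg}], with optimization among product designs [see \cite{ls}], or with numerical methods [see \cite{dc}].

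By Elfving's theorem, the optimal standard deviation for $\theta_\alpha$ is the largest possible coefficient $A_n(\alpha)$ of $x^\alpha$ in a polynomial of degree $n$ that is bounded by $1$ on the cube. For $d=1$ this constant was found by V.~A.~Markov. Bernstein extended his result to polynomials whose degree is bounded in each variable separately, and for total degree it is known that $n^{-|\alpha|}A_n(\alpha)$ converges, for fixed $\alpha$, to the value of an extremal problem for entire functions [see \cite{ganzburg} for these results]. Products of Chebyshev polynomials are extremal if $x^\alpha$ involves only one variable or if $|\alpha|\ge n-1$. For the other coefficients we are not aware of exact values or of explicit sharp asymptotics.

In the present paper we first solve the problem exactly for all interactions, that is, for $\alpha\in\{0,1\}^d$. On a diagonal of the cube an interaction is the lowest term of a regression with no intercept. For two factors the optimal design turns out to be the design of \cite{dms}, placed on the diagonals. Our main result covers all coefficients. If $d$ is fixed, $m=|\alpha|$ and $n-m$ is even, then
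\begin{equation}\label{intro}
A_n(\alpha)\sim\frac12\,\frac{(n+m)^{(n+m)/2}}{(n-m)^{(n-m)/2}\,m^m}\prod_{j:\,\alpha_j\geq 1}g_{\alpha_j}\Big(\frac mn\Big)
\end{equation}
as $\min(m,n-m)\to\infty$, with no further condition on $\alpha$. Here $g_a(\beta)$ is the value of an extremal problem for matrices of size $a+1$. It equals $1/2$ for $a=1,2$ and is asymptotic to $\{\pi a(1-\beta^2)/2\}^{-1/2}$ when $a(1-\beta^2)$ is large. If $m$ or $n-m$ stays bounded, \eqref{intro} still holds up to factors depending only on $d$. For a typical coefficient, products of Chebyshev polynomials miss the extremal value by the factor $2^{d-1}$, and product designs have asymptotic efficiency zero.

The proofs borrow three ideas. Restriction to inscribed ellipses goes back to \cite{sar}. The representation of a quotient of a function algebra by compressions in $L^2$ is due to Cole [see \cite{clw}]. The matrix pencils that we use, and their relation to numerical ranges, come from operator theory on the symmetrized bidisc [see \cite{ps} and \cite{aly}].

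Section \ref{sec2} fixes the notation. Interactions are treated in Section \ref{sec3}, and \eqref{intro} is proved in Section \ref{sec4}. Section \ref{sec5} describes the asymptotically optimal designs and gives examples.

\section{$c$-optimal designs}\label{sec2}

A design is a probability measure $\xi$ on $[-1,1]^d$. Its information matrix is $M(\xi)=\int ff^\top d\xi$, where $f(x)=(x^\alpha)_{|\alpha|\le n}$. By Carath\'eodory's theorem, each such matrix also belongs to a design with finite support. If $e_\alpha$ is the unit vector corresponding to $\theta_\alpha$, the $c$-optimality criterion for $c=e_\alpha$ is
\[
\Phi_\alpha(\xi)=e_\alpha^\top M^-(\xi)e_\alpha ,
\]
with $\Phi_\alpha(\xi)=\infty$ if $e_\alpha$ is not in the range of $M(\xi)$.

Let $\cP_n$ be the space of polynomials of total degree at most $n$. We write $\|P\|$ for the maximum of $|P|$ on the cube and $[x^\alpha]P$ for the coefficient of $x^\alpha$. Then $\Phi_\alpha(\xi)$ is the smallest constant such that
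\begin{equation}\label{var}
|[x^\alpha]P|^2\le\Phi_\alpha(\xi)\int|P|^2d\xi\qquad\text{for all }P\in\cP_n ,
\end{equation}
and Elfving's theorem takes the following form [see \cite{puk}, Chapter 2].

\begin{theorem}\label{elf}
We have $\min_\xi\Phi_\alpha(\xi)=A_n(\alpha)^2$, where
\[
A_n(\alpha)=\max\{|[x^\alpha]P| : P\in\cP_n,\ \|P\|\le1\}.
\]
\end{theorem}

In both statements one may use real or complex polynomials, as is seen by passing to $\Re(cP)$ with $|c|=1$. The efficiency of $\xi$ is $A_n(\alpha)^2/\Phi_\alpha(\xi)$.

Throughout, $m=|\alpha|$, and $T_k$ is the Chebyshev polynomial of the first kind. Variables with $\alpha_j=0$ do not affect $A_n(\alpha)$, since they can be set to zero. Replacing $P$ by $\{P(x)+(-1)^mP(-x)\}/2$, we may also assume that the degrees of all its monomials have the parity of $m$. In particular $A_n(\alpha)=A_{n-1}(\alpha)$ if $n-m$ is odd.

\section{Optimal designs for estimating interactions}\label{sec3}

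Let $1\le m\le\min(d,n)$ and $k=\lfloor(n-m)/2\rfloor$. By the alternation theorem for weighted approximation, there is a polynomial $E(t)=t^mq(t^2)$, with $q$ of degree $k$, such that
\[
|E|\le1\ \text{ on }[0,1],\qquad E(t_i)=(-1)^i\ \text{ at points }0<t_0<\dots<t_k\le1 .
\]
As $E'$ has at most $k$ positive zeros, $t_k=1$ and there are no further extremal points in $[0,1]$. Define
\[
a_i=t_i^{-m}\prod_{j\ne i}\frac{t_j^2}{t_j^2-t_i^2},\qquad h=\sum_{i=0}^k|a_i| .
\]

\begin{theorem}\label{inter}
Let $\xi^*$ be the design with mass $2^{-d}|a_i|/h$ at each point $t_i\epsilon$, where $i=0,\dots,k$ and $\epsilon\in\{-1,1\}^d$.
\begin{itemize}
\item[(a)] The design $\xi^*$ is optimal for every $\theta_\alpha$ with $\alpha\in\{0,1\}^d$ and $|\alpha|=m$, and $A_n(\alpha)=h=q(0)$.
\item[(b)] If $m=d$, there is no other optimal design.
\item[(c)] If $m=2$ and $\kappa=\lfloor n/2\rfloor$, then
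\[
A_n(\alpha)=\kappa\cot\frac{\pi}{4\kappa},\qquad
t_i^2=\frac{\cos\frac{\pi}{2\kappa}-\cos\frac{(i+1)\pi}{\kappa}}{1+\cos\frac{\pi}{2\kappa}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $P\in\cP_n$ the average $2^{-d}\sum_\epsilon\epsilon^\alpha P(t\epsilon)$ has the form $t^mR(t^2)$, where $\deg R\le k$ and $R(0)=[x^\alpha]P$. Lagrange interpolation of $R$ gives
\[
[x^\alpha]P=2^{-d}\sum_{i,\epsilon}a_i\,\epsilon^\alpha P(t_i\epsilon),
\]
so $\Phi_\alpha(\xi^*)\le h^2$ by the Cauchy--Schwarz inequality. For the converse consider
\[
P^*(x)=x^\alpha q(t^2)\in\cP_n,\qquad t^2=\frac1m\sum_{j:\,\alpha_j=1}x_j^2,\quad t\ge0 .
\]
The inequality between the arithmetic and geometric means gives $|x^\alpha|\le t^m$. Hence $|P^*(x)|\le|E(t)|\le1$ on the cube. Since $a_i$ has sign $(-1)^i$, we get $[x^\alpha]P^*=q(0)=\sum_ia_iE(t_i)=h$. This proves (a).

Now let $m=d$ and let $\xi$ be optimal. Then $P^*$ gives equality in \eqref{var} and $\int (P^*)^2d\xi=1$. Thus $\xi$ is supported on the points $t_i\epsilon$, and $[x^\alpha]P=h\int PP^*d\xi$ for all $P\in\cP_n$. Take $P=x^\gamma x_1^{2l}$ with $\gamma\in\{0,1\}^d$ and $l=0,\dots,k$. For each $\gamma$ this is a nonsingular Vandermonde system for the numbers $\sum_\epsilon\epsilon^{\gamma}P^*(t_i\epsilon)\xi(\{t_i\epsilon\})$, $i=0,\dots,k$. These numbers determine $\xi$, which proves (b).

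For $m=2$ we have $E(t)=\pm T_\kappa\big(t^2(1+\cos\frac\pi{2\kappa})-\cos\frac\pi{2\kappa}\big)$, the polynomial used by \cite{dms}. Its extremal points and its coefficient of $t^2$ give (c).
\end{proof}

For $d=m$ the polynomial $P^*$ is bounded by $1$ on the whole ball of radius $\sqrt m$. Hence $\xi^*$ is optimal on this ball as well.

\section{The optimal variance for an arbitrary coefficient}\label{sec4}

By the remarks in Section \ref{sec2} we assume from now on that $\alpha_j\ge1$ for all $j$ and that $n-m$ is even. We exclude the classical case $n=m$, in which $A_n(\alpha)=2^{m-d}$.

The numerical range of a complex square matrix $N$ is $W(N)=\{z^*Nz:|z|=1\}$, where $|z|$ is the Euclidean norm. For $0<\beta<1$ let $\mathcal E_\beta=\{x+iy:\beta^2x^2+y^2\le1\}$. For an integer $a\ge1$ we call a matrix $N$ of size $a+1$ and vectors $u,v\in\C^{a+1}$ \emph{feasible} if
\[
W(N)\subset\mathcal E_\beta\qquad\text{and}\qquad v^*N^lu=\delta_{la}\quad(l=0,1,2,\dots),
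\]
where $\delta_{la}$ is Kronecker's symbol. Define
\begin{gather*}
g_a(\beta)=\inf\{|u|\,|v| : (N,u,v)\text{ is feasible}\},\\
B_n(\alpha)=\frac{(n+m)^{(n+m)/2}}{(n-m)^{(n-m)/2}\,m^m}\prod_{j=1}^dg_{\alpha_j}\Big(\frac mn\Big).
\end{gather*}

\begin{theorem}\label{main}
Let $d\ge1$ be fixed.
\begin{itemize}
\item[(a)] There is a constant $c_d>0$ such that $c_dB_n(\alpha)\le A_n(\alpha)\le B_n(\alpha)$ for all $n$ and $\alpha$.
\item[(b)] If $\min(m,n-m)\to\infty$, then $A_n(\alpha)/B_n(\alpha)\to1/2$, uniformly in $\alpha$.
\item[(c)] We have $g_1=g_2=1/2$ and $g_a\le1/2$ for all $a$. If $a(1-\beta^2)\to\infty$, then
\[
g_a(\beta)\sim\sqrt{\frac{2}{\pi a(1-\beta^2)}}\ .
\]
\end{itemize}
\end{theorem}

In the proof we replace the constraint on the total degree by an auxiliary variable $w$ which records the degree. The resulting problem factorizes exactly (Section \ref{s41}). Its nearly extremal functions use only a narrow range of degrees (Section \ref{s42}). This allows us to return to $\cP_n$ by tying $w$ to the variable with the largest exponent (Section \ref{s43}).

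For $\beta\in(0,1)$ we use the notation
\[
r=\sqrt{\frac{1-\beta}{1+\beta}},\qquad \rho=\frac{1-r^2}{2r}=\frac{\beta}{\sqrt{1-\beta^2}},\qquad
\lambda_a=a(1-\beta^2)=\frac{4ar^2}{(1+r^2)^2}.
\]
Note that $ar^2\le\lambda_a\le4ar^2$ and $r\le e^{-\beta}$. For $\beta=m/n$ we have
\begin{equation}\label{B}
B_n(\alpha)=r^{-n}\rho^{-m}\prod_jg_{\alpha_j}(\beta).
\end{equation}
Let $\Pi_q(\zeta)=1+2\sum_{l\ge1}q^l\Re\zeta^l>0$ be the Poisson kernel, where $0<q<1$ and $|\zeta|=1$. For $y\in[-1,1]$ the inequality $(1-y)\Pi_q(\zeta)+(1+y)\Pi_q(-\zeta)\ge0$ reads
\begin{equation}\label{pois}
2y\sum_{l=1,3,\dots}q^l\Re\zeta^l\le1+2\sum_{l=2,4,\dots}q^l\Re\zeta^l .
\end{equation}

\subsection{An extremal problem that factorizes}\label{s41}

For $J\subset\{1,\dots,d\}$ let $\cA_J$ be the algebra of complex polynomials in $w^2$ and $wy_j$, $j\in J$. It is spanned by the monomials $w^ky^\gamma$ for which $k-|\gamma|$ is even and nonnegative. The norm $\|F\|$ is the maximum of $|F(w,y)|$ over $|w|=1$ and $y\in[-1,1]^J$. We write $\cA$ if there is a single variable $y$, and we put $\alpha_J=(\alpha_j)_{j\in J}$.

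\begin{lemma}\label{factor}
Let $0<\beta<1$.
\begin{itemize}
\item[(i)] If $F\in\cA_J$ and $|w|=r$, then $\rho^{|\alpha_J|}\,|[y^{\alpha_J}]F(w,y)|\le\|F\|\prod_{j\in J}g_{\alpha_j}(\beta)$.
\item[(ii)] The functional $\ell(F)=\rho^a[y^a]F(r,y)$ on $\cA$ has norm $g_a(\beta)$.
\item[(iii)] We have $\frac124^{-\lambda_a}\le g_a(\beta)\le\frac12$ and $g_1(\beta)=g_2(\beta)=\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the matrix whose only nonzero entries form the superdiagonal $(\sqrt2,1,\dots,1,\sqrt2)$, or $(2)$ if $a=1$. Its numerical range is the closed unit disc [see \cite{crabb}]. It is feasible together with the first unit vector $v$ and half the last unit vector $u$. Hence $g_a\le1/2$.

(i) Rotations of $w$ preserve $\cA_J$ and its norm, so we may take $w=r$. For each $j\in J$ let $(N_j,u_j,v_j)$ be feasible for $a=\alpha_j$, and set
\[
Y_j(w)=\beta\,\frac{w+w^{-1}}2\cdot\frac{N_j+N_j^*}{2}+\frac{w-w^{-1}}{2i}\cdot\frac{N_j-N_j^*}{2i}.
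\]
Then $Y_j(r)=\rho N_j$. For $|w|=1$ the matrix $Y_j(w)$ is Hermitian, and its norm is at most $1$ because $W(N_j)\subset\mathcal E_\beta$. Let $Y_j$ act on the $j$th factor of a tensor product, so that these matrices commute. The matrix $G(w)=F(w,(Y_j(w))_{j\in J})$ is a polynomial in $w$, and its norm is at most $\|F\|$ for $|w|=1$ by the spectral theorem. The maximum principle gives $\|G(r)\|\le\|F\|$. The assertion follows from
\[
\big(\textstyle\bigotimes_jv_j\big)^*\,G(r)\,\big(\bigotimes_ju_j\big)=\rho^{|\alpha_J|}[y^{\alpha_J}]F(r,y).
\]

(ii) Let $\gamma>0$ be the norm of $\ell$. By (i), $\gamma\le g_a(\beta)$. By the theorems of Hahn--Banach and Riesz, there are a probability measure $\mu$ on $\{|w|=1\}\times[-1,1]$ and a unimodular function $\Theta$ with $\ell(F)=\gamma\langle F,\Theta\rangle$ in $L^2(\mu)$.

Write $p=w^2$ and $s=wy$. The functional $\ell$ vanishes on the ideal $\mathcal I$ generated by $p-r^2$ and $s^{a+1}$. Let $\mathcal K$ be the orthogonal complement of $\overline{\mathcal I}$ in $\overline{\cA}$, the closures being taken in $L^2(\mu)$. Then $\dim\mathcal K\le a+1$. Let $u,v$ be the projections of $1,\Theta$ onto $\mathcal K$, and let $N$ be the compression to $\mathcal K$ of the multiplication by $s/(r\rho)$. This multiplication leaves $\overline{\mathcal I}$ invariant, so $N^lu$ is the projection of $(s/(r\rho))^l$. Since $\Theta\perp\overline{\mathcal I}$, we obtain
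\[
\gamma\langle N^lu,v\rangle=\ell(s^l)/(r\rho)^l=\delta_{la}.
\]
In particular the matrix $(\langle N^{j+l}u,v\rangle)_{j,l=0}^a$ is nonsingular, and $\dim\mathcal K=a+1$. As $|u|,|v|\le1$, it remains to prove $W(N)\subset\mathcal E_\beta$.

Let $\chi\in\mathcal K$ be a unit vector, $z=\langle N\chi,\chi\rangle$ and $d\nu=|\chi|^2d\mu$. Then $\int s\,d\nu=r\rho z$. The probability measure $\nu$ annihilates $(p-r^2)\cA$, because $(p-r^2)F\chi\in\overline{\mathcal I}$ for $F\in\cA$. Put $d\nu'=|1-r^2p|^2d\nu$. On the support of $\mu$ we have $p|1-r^2p|^2=(p-r^2)(1-r^2p)$ and $\bar ps=\bar s$. Therefore $\nu'$ annihilates $p\cA$, has total mass $1-r^4$, and satisfies
\[
\int s\,d\nu'=r\rho(z-r^2\bar z)=\frac{1-r^4}{2}\,(\beta\Re z+i\Im z).
\]
Integrate \eqref{pois} with $\zeta=cw$, $|c|=1$, against $\nu'$. The terms with $l\ge2$ are real parts of elements of $p\cA$ and drop out. Letting $q\to1$ gives $2|\int s\,d\nu'|\le1-r^4$, that is, $z\in\mathcal E_\beta$.

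(iii) Let $(N,u,v)$ be feasible. The matrix $(v^*N^{j+l}u)_{j,l=0}^a$ is nonsingular, so the vectors $N^lu$ and the vectors $(N^*)^lv$, $l=0,\dots,a$, are two bases. It follows that $N^{a+1}=0$. After a unitary change of basis $N$ is strictly upper triangular, with superdiagonal $b_1,\dots,b_a$, and
\[
1=v^*N^au\le|u|\,|v|\,|b_1\cdots b_a| .
\]
From $\|N-N^*\|\le2$ we get $|b_j|\le2$ and $|b_j|^2+|b_{j+1}|^2\le4$. Hence $g_a\ge2^{-a}$ and $g_1=g_2=1/2$. Applying (ii) to $F=w^aT_a(y)$ also gives $g_a\ge\frac12(1-r^2)^a$. If $r^2\ge1/2$, then $a\le2\lambda_a$ and we use the first bound. Otherwise $1-r^2\ge4^{-r^2}$ and we use the second.
\end{proof}

\subsection{Nearly extremal functions}\label{s42}

The map $w\mapsto(w-w^{-1})/(2i)$ sends $re^{-i\tau}$ to
\[
z(\tau)=i\rho D(\tau),\qquad D(\tau)=\cos\tau+i\beta^{-1}\sin\tau .
\]
This is a positively oriented ellipse with foci $\pm1$. Cauchy's formula becomes
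\begin{equation}\label{cauchy}
\rho^a[y^a]G=\int_0^{2\pi}G(z(\tau))K_a(\tau)\,d\tau,\qquad
K_a(\tau)=\frac{i^{-a}(\cos\tau+i\beta\sin\tau)}{2\pi\beta\,D(\tau)^{a+1}} .
\end{equation}
Put $\sigma_a=\sqrt a/\rho=\sqrt{\lambda_a}/\beta$ and $I_a=\sqrt{2/(\pi\lambda_a)}$, and note that
\begin{equation}\label{scale}
(1-r^2)\sigma_a=2r\sqrt a\ge\sqrt{\lambda_a}.
\end{equation}
In the next two lemmas all quantities vary along a sequence, whose index is suppressed.

\begin{lemma}\label{saddle}
If $\lambda_a\to\infty$, then $\int_0^{2\pi}|K_a|\,d\tau\sim I_a$. Assume in addition that $k\equiv a \pmod 2$ and $k=a/\beta+o(\sigma_a)$, and that the continuous functions $H$ are $\pi$-periodic and uniformly bounded, with $H(t/\sigma_a)\to c$ for every $t\in\R$. Then
\[
\int_0^{2\pi}e^{ik\tau}H(\tau)K_a(\tau)\,d\tau=i^{-a}(c+o(1))I_a .
\]
\end{lemma}

\begin{proof}
Both integrands are $\pi$-periodic. We take twice the integral over $|\tau|\le\pi/2$ and substitute $\tau=t/\sigma_a$, which produces the factor $1/(\pi\sqrt{\lambda_a})$. Note that $a\to\infty$ and $\sigma_a\to\infty$. Since $|D|^2=1+\rho^{-2}\sin^2\tau$, we have $|D|^{-a-1}\to e^{-t^2/2}$ and
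\[
|D|^{-a-1}\le\Big(1+\frac{4t^2}{\pi^2a}\Big)^{-(a+1)/2}\le\Big(1+\frac{2t^2}{\pi^2}\Big)^{-1}.
\]
The derivative of $\arg D$ is $\beta^{-1}|D|^{-2}$, so
\[
|\arg D-\tau/\beta|\le\frac{|\tau|^3}{3\beta\rho^2}=\frac{|t|^3}{3a\sqrt{\lambda_a}} .
\]
Hence $k\tau-(a+1)\arg D\to0$ for fixed $t$. Finally, $\cos\tau+i\beta\sin\tau$ is bounded by $1$ and tends to $1$. Both claims follow by dominated convergence.
\end{proof}

\begin{lemma}\label{near}
Assume that $\sigma\ge\sigma_a$, that $(1-r^2)\sigma\to\infty$, and that $\lambda_a$ is either bounded or tends to infinity. Then there are integers $k\equiv a\pmod2$ with $k=a/\beta+o(\sigma)$ and functions $F\in\cA$ with $\|F\|\le1$, of degree at most $a/\beta+o(\sigma)$ in $w$, such that
\[
H(\tau)=\frac{\rho^a}{g_a(\beta)}\,e^{ik\tau}\,[y^a]F(re^{-i\tau},y)\longrightarrow1
\]
uniformly on $|\tau|\le C/\sigma$ for every $C$. If $\lambda_a\to\infty$, then $g_a(\beta)\sim I_a$, and $F(e^{i\varphi},y)\to0$ uniformly on the set where $y\in[-1,1]$ and $|\sin^2\varphi-y^2|\ge\delta$, for every $\delta>0$.
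\end{lemma}

\begin{proof}
The function $H$ is always $\pi$-periodic, and $|H|\le1$ by Lemma \ref{factor}(i). That lemma also shows that $H$ is defined for $F$ in the uniform closure of $\cA$. We first find $F$ in the unit ball of this closure such that $H(0)\to1$ and $H$ has a Lipschitz constant $\Lambda$ with $1\le\Lambda=o(\sigma)$.

\emph{Bounded $\lambda_a$.} Take $k=a$, so that $a/\beta-k=2ar^2/(1-r^2)=o(\sigma)$. By Lemma \ref{factor}(ii) we can choose $F$ with $H(0)\to1$. We have $\rho^a[y^a]F(w,y)=(w/r)^aR(w^2)$ for a polynomial $R$. Lemma \ref{factor}, applied with every radius in $(0,1)$, yields
\[
|R(p)|\le\frac12\Big(\frac{1-r^2}{1-|p|}\Big)^a\qquad(|p|<1).
\]
Cauchy's estimate on discs of radius $(1-r^2)/(a+1)$ gives $|R'(p)|\le ea/(1-r^2)$ for $|p|=r^2$. As $H(\tau)=R(r^2e^{-2i\tau})/g_a(\beta)$, Lemma \ref{factor}(iii) implies
\[
|H'|\le\frac{4e\lambda_a4^{\lambda_a}}{1-r^2}=o(\sigma).
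\]

\emph{The case $\lambda_a\to\infty$.} Define $U,V$ by $U+V=2wy$ and $UV=w^2$. Then $\cA$ is the algebra of symmetric polynomials in $U,V$ with the maximum norm on $|U|=|V|=1$. The point $(w,y)=(r,z(\tau))$ corresponds to $U=ie^{i\tau}$, $V=-ir^2e^{-i\tau}$, which lies in the closed bidisc. The maximum principle, \eqref{cauchy} and Lemmas \ref{factor}(ii) and \ref{saddle} therefore give $g_a(\beta)\le(1+o(1))I_a$.

Choose $k\equiv a\pmod 2$ with $|k-a/\beta|\le1$, and put
\begin{gather*}
\eta=(1-r^2)\lambda_a^{-1/4},\qquad\psi(U)=\frac{\eta}{\eta+1+U^2},\\
F=i^{a-k}\big\{U^k\psi(U)^2(1-\psi(V))^2+V^k\psi(V)^2(1-\psi(U))^2\big\}.
\end{gather*}
This function is symmetric and holomorphic near the closed bidisc, so it lies in the closure of $\cA$. On the closed disc $\Re(1/\psi)\ge1$, which means $|1-\psi|^2\le1-|\psi|^2$. With $X=|\psi(U)|^2$ and $X'=|\psi(V)|^2$ we get $|F|\le X(1-X')+X'(1-X)\le1$.

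For $|V|=r^2$ we have $|\psi(V)|\le\lambda_a^{-1/4}$. Thus
\[
F(r,z(\tau))=i^ae^{ik\tau}\Big(\frac{\eta}{\eta+1-e^{2i\tau}}\Big)^2+o(1)
\]
uniformly in $\tau$. By \eqref{scale}, $\eta\sigma_a\to\infty$, and Lemma \ref{saddle} gives $\rho^a[y^a]F(r,y)\sim I_a$. Consequently $g_a(\beta)\sim I_a$ and $H(0)\to1$. Since $|\psi'|\le2/\eta$ on the closed disc, the map $\tau\mapsto e^{ik\tau}F(we^{-i\tau},y)$ is Lipschitz in the norm $\|\cdot\|$ with a constant $\Lambda=O(1/\eta)=o(\sigma)$. The same then holds for $H$.

For $w=e^{i\varphi}$ and $y=\sin\vartheta$, the numbers $|1+U^2|$ and $|1+V^2|$ equal $2|\sin(\varphi\mp\vartheta)|$. Both are at least $2|\sin^2\varphi-y^2|$. Hence $|F|\le\eta^2/\delta^2\to0$ on the set described in the lemma.

\emph{Truncation.} In both cases let $\Delta=\lceil\sqrt{\Lambda\sigma}\,\rceil=o(\sigma)$. Let $\mathcal J$ be a Jackson kernel, that is, a nonnegative trigonometric polynomial of degree at most $\Delta$ with $\int_{-\pi}^\pi\mathcal J=1$ and $\int_{-\pi}^\pi|\tau|\mathcal J(\tau)d\tau=O(1/\Delta)$. Replace $F$ by
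\[
\int_{-\pi}^{\pi}e^{ik\tau}F(we^{-i\tau},y)\mathcal J(\tau)\,d\tau .
\]
The new function lies in $\cA$, has norm at most $1$, and has degree at most $k+\Delta$ in $w$. The function $H$ changes uniformly by $O(\Lambda/\Delta)=o(1)$, and in the second case so does $F$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{s43}

Part (c) follows from Lemma \ref{factor}(iii) and from Lemma \ref{near} with $\sigma=\sigma_a$. From now on $\beta=m/n$. If $P\in\cP_n$ has the parity of $n$, then $w^nP(y)\in\cA_{\{1,\dots,d\}}$. Lemma \ref{factor}(i) and \eqref{B} therefore give $A_n(\alpha)\le B_n(\alpha)$.

For (b), consider any sequence of pairs $(n,\alpha)$ with $\min(m,n-m)\to\infty$. Then $\lambda_m\ge m(n-m)/n\to\infty$. After passing to a subsequence, we may assume that $\alpha_1$ is the largest exponent, and that $\lambda_{\alpha_j}$ is bounded for $j$ in a fixed set $S$ and tends to infinity for $j\notin S$. Clearly $1\notin S$. Put $\sigma=\sigma_m$, so that $\sigma/\sqrt d\le\sigma_{\alpha_1}\le\sigma\le n$. By \eqref{scale}, Lemma \ref{near} applies to each $a=\alpha_j$. It gives $k_j,F_j,H_j$, where $F_j$ has degree at most $n\alpha_j/m+o(n)$ in $w$.

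\medskip
\emph{The lower bound in (b).} The function $F=\prod_{j\ge2}F_j(w,x_j)$ has degree at most $n(1-1/d)+o(n)$ in $w$, and this is eventually less than $n$. Let $G(w)=w^{-n}F$ and define
\begin{equation}\label{P}
P(x)=\tfrac12\{G(w)+G(-1/w)\},\qquad x_1=\frac{w-w^{-1}}{2i}.
\end{equation}
For $l\ge0$ the function $w^{-l}+(-w)^l$ is a polynomial of degree $l$ in $x_1$. The coefficient of $w^{n-l}$ in $F$ has degree at most $n-l$ in $x_2,\dots,x_d$. Hence $P\in\cP_n$, and $\|P\|\le1$ because $x_1\in[-1,1]$ corresponds to $|w|=1$.

Apply \eqref{cauchy} in the variable $x_1$, with $w=re^{-i\tau}$. The term $G(-1/w)$ is a polynomial in $w$. As a function of $x_1$ it is therefore holomorphic and bounded outside $[-1,1]$, and it contributes nothing. With $k=n-\sum_{j\ge2}k_j$ we obtain
\[
[x^\alpha]P=\frac12r^{-n}\rho^{-m}\prod_{j\ge2}g_{\alpha_j}(\beta)\int_0^{2\pi}e^{ik\tau}\prod_{j\ge2}H_j(\tau)\,K_{\alpha_1}(\tau)\,d\tau .
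\]
Here $k\equiv\alpha_1\pmod2$ and $k=\alpha_1/\beta+o(\sigma_{\alpha_1})$. By Lemma \ref{saddle} and part (c), $|[x^\alpha]P|\sim B_n(\alpha)/2$.

\medskip
\emph{The upper bound in (b).} Let $P\in\cP_n$ be real, with the parity of $n$ and $\|P\|\le1$. Given real numbers $\tau=(\tau_j)_{j\notin S}$, substitute $x_j=\sin(\varphi-\tau_j)$ for $j\notin S$ and $x_j=y_j$ for $j\in S$. The result $Q_\tau(w,y)$ is a Laurent polynomial in $w=e^{i\varphi}$. It takes values in $[-1,1]$ for $|w|=1$ and $y\in[-1,1]^S$, and $w^nQ_\tau\in\cA_S$. At $w=r$ the substitution is $x_j=z(\tau_j)$. Define on $\cA_S$
\[
\ell(G)=\prod_{j\in S}\frac{\rho^{\alpha_j}}{g_{\alpha_j}(\beta)}\cdot[y^{\alpha_S}]G(r,y).
\]
Formula \eqref{cauchy} gives
\begin{equation}\label{rep}
[x^\alpha]P=r^{-n}\rho^{-m}\prod_{j\in S}g_{\alpha_j}(\beta)\int\ell(w^nQ_\tau)\prod_{j\notin S}K_{\alpha_j}(\tau_j)\,d\tau .
\end{equation}
For $j\notin S$ we know that $\int|K_{\alpha_j}|\sim g_{\alpha_j}(\beta)$. It therefore suffices to show that, uniformly in $P$ and $\tau$,
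\begin{equation}\label{half}
|\ell(w^nQ_\tau)|\le\tfrac12+o(1).
\end{equation}

By Lemma \ref{factor}, $\ell$ has norm $1$. So $\ell(G)=\int G\bar\Theta\,d\mu$ for a probability measure $\mu$ on $\{|w|=1\}\times[-1,1]^S$ and a unimodular function $\Theta$. Let $F=\prod_{j\in S}F_j(w,y_j)$, with $F=1$ if $S$ is empty. Then $\ell(F)\to1$, whence
\[
\int|F-\Theta|^2d\mu\le2-2\Re\ell(F)\to0 .
\]
For $j\in S$ we have $\alpha_j/m=\lambda_{\alpha_j}/\lambda_m\to0$, so $F$ has degree $o(n)$ in $w$. On $|w|=1$ conjugation sends $w^ky^\gamma$ to $w^{-k}y^\gamma$. Thus $\chi=w^n\bar F$ eventually satisfies $\chi^2=w^{2\lfloor n/2\rfloor}G_0$ with $G_0\in\cA_S$ and $\|G_0\|\le1$. For $l\ge1$ and $G\in\cA_S$ with $\|G\|\le1$ it follows that
\[
|\ell(\chi^{2l}G)|\le r^{n-1}\le e^{1-m}\to0 .
\]
The unimodular function $\zeta=w^n\bar\Theta$ satisfies $\int|\zeta-\chi|\,d\mu\to0$. Hence, for each fixed $l\ge1$,
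\[
\int\zeta^{2l+1}Q_\tau\,d\mu=\ell(\chi^{2l}w^nQ_\tau)+o(1)\to0,\qquad
\int\zeta^{2l}d\mu=\ell(\chi^{2l}F)+o(1)\to0,
\]
uniformly in $P$ and $\tau$. Now use \eqref{pois} with $Q_\tau$ in place of $y$ and $c\zeta$ in place of $\zeta$, where $|c|=1$, and integrate against $\mu$. Since $\int\zeta Q_\tau d\mu=\ell(w^nQ_\tau)$, we obtain $2q|\ell(w^nQ_\tau)|\le1+o(1)$ for every fixed $q<1$. This proves \eqref{half} and part (b).

\medskip
\emph{The lower bound in (a).} Suppose that $A_n(\alpha)/B_n(\alpha)\to0$ along a sequence. Then $n\to\infty$, and by (b) we may assume that $m$ or $n-m$ is constant. Recall that
\[
|[x^a]T_{a+2l}|=2^{a-1}\frac{a+2l}{a+l}\binom{a+l}{l}.
\]
If $m$ is constant, then $B_n(\alpha)=O(n^m)$. This order is attained by $\prod_jT_{k_j}(x_j)$ with $k_j\equiv\alpha_j\pmod2$ and $n/d-2<k_j\le n/d$. If $n-m=2l$ is constant, then $B_n(\alpha)=O(2^mm^l)$. This order is attained by $T_{\alpha_1+2l}(x_1)\prod_{j\ge2}T_{\alpha_j}(x_j)$, where $\alpha_1\ge m/d$ is the largest exponent. Both cases contradict the assumption. \hfill$\Box$

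\section{Asymptotically optimal designs}\label{sec5}

When all exponents are large, formula \eqref{rep} leads to an explicit design. Let $\beta=m/n$ and $\varphi^*=-i\log r$, so that $e^{i\varphi^*}=r$. For $\tau\in[0,2\pi]^d$ put $K(\tau)=\prod_jK_{\alpha_j}(\tau_j)$. As $\vartheta$ runs through $[0,\pi/n)$, the number $\sin n(\varphi^*-\vartheta)$ runs through half of an ellipse centered at $0$. So there is exactly one $\vartheta=\vartheta(\tau)$ in this interval for which $K(\tau)\sin n(\varphi^*-\vartheta)$ is purely imaginary. Set $\varphi_l=\vartheta+l\pi/n$ for $l=1,\dots,2n$. We define $\tilde\xi$ as the distribution of
\[
\big(\sin(\varphi_l-\tau_1),\dots,\sin(\varphi_l-\tau_d)\big),
\]
where $(\tau,l)$ has a density proportional to $|K(\tau)|\,\Pi_r(e^{i\varphi_l})$.

\begin{theorem}\label{designs}
Let $d$ be fixed and $n\to\infty$.
\begin{itemize}
\item[(a)] If $(1-m^2/n^2)\min_j\alpha_j\to\infty$, the efficiency of $\tilde\xi$ tends to $1$.
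\end{itemize}
Now assume that every $\alpha_j/n$ has a positive limit and that $m/n\to b<1$.
\begin{itemize}
\item[(b)] Under any sequence of designs whose efficiency tends to $1$, the vector $(|x_1|,\dots,|x_d|)$ converges in distribution to $(Z,\dots,Z)$, where $Z$ has the density
\[
\frac{2b}{\pi\{b^2+(1-b^2)t^2\}\sqrt{1-t^2}},\qquad 0<t<1 .
\]
\item[(c)] If $d\ge2$, the efficiency of every sequence of product designs $\xi_1\otimes\dots\otimes\xi_d$ tends to $0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For real $P\in\cP_n$ let $Q(\varphi)=P(\sin(\varphi-\tau_1),\dots,\sin(\varphi-\tau_d))$. By \eqref{cauchy},
\[
[x^\alpha]P=\rho^{-m}\int\Re\{K(\tau)Q(\varphi^*)\}\,d\tau .
\]
Since $Q$ is a real trigonometric polynomial of degree at most $n$, interpolation at the points $\varphi_l$ gives
\[
Q(\varphi)=\sin n(\varphi-\vartheta)\Big\{C+\frac1{2n}\sum_{l=1}^{2n}(-1)^lQ(\varphi_l)\cot\frac{\varphi-\varphi_l}2\Big\}
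\]
with a real constant $C$. Moreover $\Im\cot\frac{\varphi^*-\varphi_l}2=-\Pi_r(e^{i\varphi_l})$. By the choice of $\vartheta$,
\[
|\Re\{K(\tau)Q(\varphi^*)\}|\le\frac{r^{-n}+r^n}{2}\,|K(\tau)|\,\frac1{2n}\sum_{l=1}^{2n}\Pi_r(e^{i\varphi_l})|Q(\varphi_l)| .
\]
We have $\frac1{2n}\sum_l\Pi_r(e^{i\varphi_l})\le(1+r^{2n})/(1-r^{2n})$ and $r^n\le e^{-m}\to0$. Lemma \ref{saddle} and Theorem \ref{main} now give $|[x^\alpha]P|\le(1+o(1))A_n(\alpha)\int|P|\,d\tilde\xi$, uniformly in $P$. The claim follows from \eqref{var}.

(b), (c) Consider a subsequence along which the designs converge weakly to some $\xi$ and their efficiencies converge to some $\kappa$. Let $p_0=(1-b)/(1+b)$ be the limit of $r^2$, and let $R$ be a fixed polynomial with real coefficients. In the construction \eqref{P} replace $F$ by $R(w^2)F$. Lemma \ref{saddle} shows that the resulting $P\in\cP_n$ satisfies
\[
|[x^\alpha]P|=(|R(p_0)|+o(1))A_n(\alpha).
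\]
Also $|P(x)|\le|R(e^{2i\varphi})|$ with $\varphi=\arcsin|x_1|$. By the last statement of Lemma \ref{near}, $P\to0$ uniformly outside every neighbourhood of the union $\mathcal D=\{|x_1|=\dots=|x_d|\}$ of the diagonals. Passing to the limit in \eqref{var} yields
\begin{equation}\label{limit}
\kappa\,R(p_0)^2\le\int_{\mathcal D}|R(e^{2i\varphi})|^2d\xi .
\end{equation}

Let $\kappa=1$. The choice $R=1$ gives $\xi(\mathcal D)=1$. The choice $R(p)=1+\delta p^l$, with small $\delta$ of either sign, gives $\int\cos(2l\varphi)\,d\xi=p_0^l$ for all $l\ge1$. So $\varphi$ has the density $\frac2\pi\Pi_{p_0}(e^{2i\varphi})$ on $[0,\pi/2]$. The substitution $t=\sin\varphi$ proves (b).

A weak limit $\xi$ of product designs is a product measure. If $d\ge2$, Fubini's theorem shows that the image of $\xi|_{\mathcal D}$ under $x\mapsto|x_1|$ is purely atomic. The right-hand side of \eqref{limit} is then $\int|R|^2d\nu$ for a singular measure $\nu$ on the unit circle that is invariant under conjugation. By Szeg\H{o}'s theorem, the infimum of this integral over all polynomials with $R(p_0)=1$ is zero for a singular measure. By the symmetry of $\nu$, real coefficients suffice. Hence $\kappa=0$.
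\end{proof}

\begin{example}
Let $d=2$, $\alpha=(1,1)$ and $n=4$ or $n=5$. By Theorem \ref{inter} the optimal design is unique. It has mass $(2-\sqrt2)/16$ at each vertex of the square and mass $(2+\sqrt2)/16$ at each of the points $(\pm t_0,\pm t_0)$, where $t_0^2=\sqrt2-1$. An extremal polynomial is
\[
x_1x_2\Big\{2+2\sqrt2-\tfrac12(3+2\sqrt2)(x_1^2+x_2^2)\Big\}.
\]
Thus $A_4(\alpha)=2+2\sqrt2\approx4.83$, while $B_4(\alpha)=6.75$ and the best product of Chebyshev polynomials gives $3$. For large $n$ we have $A_n(\alpha)\sim n^2/\pi$, compared with $n^2/4$ for products.
\end{example}

\begin{example}
Let $n=2m$ with $m$ even, so that $\beta=1/2$, and let $m\to\infty$.
\begin{itemize}
\item[(a)] For $\alpha=(m-3,2,1)$ Theorem \ref{main} gives $A_n(\alpha)\sim27^{m/2}/\sqrt{24\pi m}$.
\item[(b)] For $\alpha=(a,a)$ it gives $A_n(\alpha)\sim4\cdot27^a/(3\pi a)$. For even $a$ this is asymptotically twice the coefficient of $x_1^ax_2^a$ in $T_{2a}(x_1)T_{2a}(x_2)$. The optimal designs concentrate on the two diagonals, and $|x_1|$ has the limiting density $4/\{\pi(1+3t^2)\sqrt{1-t^2}\}$.
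\end{itemize}
\end{example}

More generally, the argument following \eqref{P} shows that $|[x^a]T_k|\le\frac12r^{-k}\rho^{-a}\int|K_a|$ for all $k$. Under the assumption of Theorem \ref{designs}(a), no product of Chebyshev polynomials in $\cP_n$ therefore attains more than $(2^{1-d}+o(1))A_n(\alpha)$.

\end{document}
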